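\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Assumption}[Proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\X{\mathbb X}\def\W{\mathbb W}\def\F{\mathbb F}\def\G{\mathbb G}
\def\Lb{\mathbb L}\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Pc{\mathcal P}
\def\Lc{\mathcal L}\def\Rc{\mathcal R}\def\1{\mathbf 1}\def\eps{\varepsilon}
\def\M{{\rm M}}\def\sgn{{\rm sgn}}
\def\Sad{\mathbf S_{\rm ad}}\def\Sac{\mathbf S_{\rm ac}}\def\Sw{\mathbf S}
\def\upG{\overline G}\def\lowG{\underline G}
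\def\upGac{\overline G_{\rm ac}}\def\lowGac{\underline G_{\rm ac}}
\def\ep{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1.}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}}

\title{\bf Anticausal martingale model risk\\ and a first-order hedging gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauldubois \& Touzi \cite{ST} showed that the first-order model risk left after optimal dynamic hedging equals the first-order model risk among martingale deviations. Their result covers the bi-causal and the causal $p$-Wasserstein balls and, under regularity conditions, the standard one. We show that the identity fails for the remaining, anticausal, ball, and we determine by how much. For $1<p<\infty$, any martingale law with finite $p$-th moment on finitely many dates, and any differentiable criterion, we identify the anticausal martingale sensitivity as a supremum over enlargements of filtration. It equals the adapted sensitivity for all criteria if and only if the model is complete. The hedged value, in contrast, is that of the standard ball. In the Bachelier model with $N$ dates and $d$ independent standard assets, the largest ratio of the hedged sensitivity to the martingale sensitivity has exact order $2^{N/p}$, uniformly in $d$ if $p\le2$ and for each fixed $d$ if $p>2$. For $p>2$, its supremum over $d$ has order $2^{N/2}$. In the Black--Scholes model the ratio is unbounded already with two dates and one asset.
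\end{abstract}

\noindent{\bf MSC2020.} 49Q22, 60G42, 91G20.

\smallskip
\noindent{\bf Keywords.} Distributionally robust optimization, causal optimal transport, enlargement of filtration, duality gap.

\section{Introduction}

A pricing model is a martingale law $\mu$ for a price path $X=(X_1,\dots,X_N)$, and it is used to evaluate a criterion $g(\mu)$. To measure the risk of having chosen the wrong law, one lets $\mu'$ range over a ball $B(\mu,r)$ and records the worst value. This can be done in two ways:
\begin{equation}\label{eq:intro}
\sup_{\mu'\in B(\mu,r),\ \mu'\ \rm martingale}g(\mu')
\ \le\
\inf_h\ \sup_{\mu'\in B(\mu,r)}\big\{g(\mu')+\E^{\mu'}[h^\otimes]\big\},
\end{equation}
where $h^\otimes$ is the gain of a trading strategy $h$. The lower value excludes non-martingale models by assumption. The upper value is what a trader can secure against all models in the ball.

\paragraph*{Model risk and the choice of couplings.}
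Without hedging, the derivative at $r=0$ was computed by Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} for the Wasserstein ball, and by Bartl \& Wiesel \cite{BW} for the adapted Wasserstein ball. Sauldubois \& Touzi \cite{ST} proved, for two dates, that both sides of \eqref{eq:intro} have the same derivative at $0$. This derivative is a number $\Sad$ when the ball is defined by bi-causal couplings, and the same number when it is defined by causal couplings. With arbitrary couplings, and under regularity conditions, it is a number $\Sw\ge\Sad$. Jiang \& Ob\l\'oj \cite{JO} obtained adapted martingale sensitivities with several dates and in continuous time. Sauldubois extended the equality of the two derivatives to the adapted ball with both marginals fixed \cite{S1}, and derived higher-order expansions \cite{S2}.

\paragraph*{The other direction of causality.}
A coupling is causal when the alternative path can be generated from the reference path without looking ahead. In \cite[Remark 3.2]{ST} this restriction is criticized because it relies on the information structure of the model under suspicion. The criticism suggests reversing the requirement, so that the \emph{reference} path can be generated from the \emph{alternative} one without looking ahead. Such couplings are called anticausal. They describe a reference model obtained from the true one by an online simplification, such as rounding or filtering. To our knowledge, the martingale sensitivity of this fourth ball has not been studied.

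\paragraph*{Our contribution: a first-order hedging gap.}
We show that neither the formulas of \cite{ST} nor the equality of the two derivatives extend to anticausal martingale deviations. Throughout, $1<p<\infty$, $\mu$ has a finite $p$-th moment, and $g$ is differentiable at $\mu$.
\begin{itemize}
\item The lower value has a derivative $\Sac$ at the origin, without any regularity of $\mu$. It is a supremum over the filtrations in which $X$ remains a martingale (Proposition \ref{prop:lower}).
\item In a complete model $\Sac=\Sad$. In every incomplete model the ratio $\Sac/\Sad$ is unbounded over smooth payoffs (Proposition \ref{prop:complete}).
\item The upper value is the same as for the standard ball. In the Bachelier model its derivative is $\Sw$ (Proposition \ref{prop:upper}).
\item Our main result gives the size of the gap. In the Bachelier model with $N$ dates and $d$ independent standard assets,
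$$
2^{(N-1)/p}\ \le\ \sup_g\frac{\Sw}{\Sac}\ \le\ C_p\,2^{N/p}\min(d,2^N)^{(\frac12-\frac1p)^+}.
$$
For $p>2$, the last factor is of the right order when $d$ is large enough in terms of $N$ (Proposition \ref{prop:gap}). In the two-date Black--Scholes model no finite bound holds (Proposition \ref{prop:BS}).
\end{itemize}

Causal transport was linked to enlargements of filtration by Acciaio, Backhoff-Veraguas \& Zalashko \cite{ABZ}. The choice of filtration is also known to affect robust duality for American options, see Hobson \& Neuberger \cite{HN}. The gap found here occurs for European payoffs, with $g$ linear.

\paragraph*{Practical aspects.}
The numerical results of \cite{ST} show a marked difference between $\Sad$ and $\Sw$. In the two-date Bachelier model, our results identify which half of bi-causality can make the ratio large: causality can lower the martingale sensitivity by an arbitrary factor, anticausality only by a bounded one. The reduction obtained from anticausality, however, cannot be secured by dynamic trading. Our extremal payoffs oscillate rapidly, but the gap is also present for standard contracts. For the forward-start call of \cite{ST} in this model, with $p=2$, we find
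$$
\Sad=0.5,\qquad \Sac\approx0.583,\qquad \Sw\approx0.669 .
$$

\section{Notations and Definitions}

Fix $d\ge1$, $N\ge2$, $1<p<\infty$ and $q:=p/(p-1)$, and let $\X:=(\R^d)^N$. For $x\in\X$ we write $x_{<k}:=(x_1,\dots,x_{k-1})$ and $\Delta x_k:=x_k-x_{k-1}$. The coordinates of $x_k$ are $x_k^i$, and $\partial_k$ is the gradient in $x_k$. For an $\X$-valued random variable, $\|T\|_p^p:=\sum_k\E|T_k|^p$, with $|\cdot|$ Euclidean. The dual norm is $\|\cdot\|_q$. Constants $C_p$ depend only on $p$.

We denote by $\M$ the set of martingale laws in $\Pc_p(\X)$, and we fix $\mu\in\M$. The letter $X$ always denotes a process with law $\mu$. Its natural filtration is $\F=(\Fc_k)$, and $\E_k:=\E[\,\cdot\,|\Fc_k]$. A strategy $h\in C_b^1$ is a family of bounded $C^1$ maps $h_k$ with bounded gradients, and
$$
h^\otimes(x):=\sum_{k=2}^Nh_k(x_{<k})\cdot\Delta x_k .
$$

\begin{Definition}
A coupling $(X,X')$ of $\mu$ and $\mu'$ is anticausal if, for $k=2,\dots,N$, the variables $X_{<k}$ and $X'$ are conditionally independent given $X'_{<k}$. It is causal if the same holds with $X$ and $X'$ exchanged, and bi-causal if both hold.
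\end{Definition}

Let $\W_p(\mu,\mu')$ and $\W_p^{\rm ac}(\mu,\mu')$ be the infima of $\|X-X'\|_p$ over all couplings and over anticausal couplings. The corresponding balls $\{\mu':\,\cdot\le r\}$ are $B(\mu,r)\supset B_{\rm ac}(\mu,r)$.

\begin{Definition}\label{def:complete}
The model $\mu$ is complete if, for $k=2,\dots,N$, the only bounded $\Fc_k$-measurable $\eta$ with $\E_{k-1}[\eta]=0$ and $\E_{k-1}[\eta\,\Delta X_k]=0$ is $\eta=0$.
\end{Definition}

This is the usual notion for the market starting at date $1$, see Jacod \& Shiryaev \cite{JS}. Binomial models are complete. The following two models are not.
\begin{itemize}
\item The \emph{Bachelier model} is $X_k=Z_1+\dots+Z_k$, where the $Z_k$ are independent with standard Gaussian law $\gamma$ on $\R^d$.
\item The \emph{Black--Scholes model}, for $N=2$ and $d=1$, is $X_2=X_1L$, where $X_1$ and $L$ are independent, non-constant and lognormal with mean $1$.
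\end{itemize}
Finally, set $\psi(z):=z/(1+|z|)$ and
$$
\Sigma_k:=\E_{k-1}[\Delta X_k\otimes\psi(\Delta X_k)],\qquad V_k:={\rm Range}(\Sigma_k).
$$
Thus $V_k$ is the smallest linear subspace carrying the conditional law of $\Delta X_k$.

\section{Main Results}

\begin{Assumption}\label{ass:g}
The map $g:\Pc_p(\X)\to\R$ is $\W_p$-continuous, and
$$
g(\mu')=g(\mu)+\int f\,{\rm d}(\mu'-\mu)+o\big(\W_p(\mu,\mu')\big)
$$
for a $\mu$-a.e.\ differentiable function $f$ with $|f(x)-f(y)|\le C(1+|x|+|y|)^{p-1}|x-y|$.
\end{Assumption}

Assumption 3.1 of \cite{ST} implies this one, with $f=\delta_mg(\mu,\cdot)$, by the proof of their Lemma 6.1. For a payoff $f$ as above, the criterion is understood to be $g(\mu')=\int f\,{\rm d}\mu'$. We study
$$
\lowGac(r):=\sup_{\mu'\in B_{\rm ac}(\mu,r)\cap\M}g(\mu'),
\qquad
\upGac(r):=\inf_{h\in C_b^1}\ \sup_{\mu'\in B_{\rm ac}(\mu,r)}\big\{g(\mu')+\E^{\mu'}[h^\otimes]\big\},
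$$
and we write $\lowG$, $\upG$ for the same values over $B(\mu,r)$. Our two benchmarks are
\begin{align*}
\Sad(f)&:=\sup\big\{\E[\nabla f(X)\cdot T]:\ T\text{ is an $\F$-martingale},\ \|T\|_p\le1\big\},\\
\Sw(f)&:=\inf_{h\in C_b^1}\|\nabla(f+h^\otimes)(X)\|_q .
\end{align*}
For $N=2$ these are, in our norm, the sensitivities of \cite[Propositions 3.3, 3.5 and 3.11]{ST}; see Remark \ref{rem:dual} for the first one.

\subsection{Anticausal Martingale Deviation}

\begin{Definition}\label{def:adm}
An enlargement is a filtration $\G=(\Gc_k)$, on some probability space carrying $X$, in which $X$ is a martingale. A process $T\in\Lb^p$ is admissible if it is adapted to an enlargement and its drift $b_k:=\E[\Delta T_k|\Gc_{k-1}]$ satisfies
\begin{equation}\label{eq:adm}
\E[b_k|\Fc_{k-1}]=0\quad\text{and}\quad b_k\in V_k\quad\text{a.s.},\qquad k=2,\dots,N.
\end{equation}
\end{Definition}

\begin{Proposition}\label{prop:lower}
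Let $\mu\in\M$ be arbitrary. Under Assumption \ref{ass:g}, $\lowGac$ is differentiable at the origin and
$$
\lowGac'(0)=\Sac(f):=\sup\big\{\E[\nabla f(X)\cdot T]:\ T\text{ admissible},\ \|T\|_p\le1\big\}.
$$
\end{Proposition}

\begin{Remark}\label{rem:dual}
Suppose that $V_k=\R^d$ for all $k$. For fixed $\G$, the admissible processes form the annihilator of the processes $(h_k-h_{k+1})_k$, where $h_k\in\Lb^q(\Fc_{k-1})$ and $h_1=h_{N+1}=0$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
\Sac(f)=\sup_{\G}\ \inf_h\ \big\|\big(\E[\partial_kf(X)|\Gc_k]+h_k-h_{k+1}\big)_k\big\|_q .
\end{equation}
The choice $\G=\F$ gives $\Sad(f)$ in the form used in \cite{ST}. In \eqref{eq:dual} the adversary uses the larger filtration, while $h$ does not.
\end{Remark}

In \cite[Proposition 3.5]{ST}, one half of bi-causality is dropped at no first-order cost. The other half can be dropped exactly in complete models.

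\begin{Proposition}\label{prop:complete}
{\rm(i)} If $\mu$ is complete, then $\Sac(f)=\Sad(f)$ for every $f$ as in Assumption \ref{ass:g}.

\noindent{\rm(ii)} Otherwise, there are $f_n\in C_c^\infty(\X)$ with $\Sad(f_n)\to0$ and $\inf_n\Sac(f_n)>0$.
\end{Proposition}

\subsection{The Hedged Value}

\begin{Proposition}\label{prop:upper}
Let Assumption \ref{ass:g} hold.

\noindent{\rm(i)} For every $\mu\in\M$, we have $\upGac=\upG$.

\noindent{\rm(ii)} In the Bachelier model, $\upGac'(0)=\upG'(0)=\lowG'(0)=\Sw(f)$.
\end{Proposition}

The last two equalities are the formula of \cite{ST}. We include a proof because we need it for $N$ dates and without their conditions on the optimal hedge.

\subsection{Size of the Gap}

In the Bachelier model, let $\Rc_p(N,d)$ be the smallest constant such that
$$
\upGac'(0)\le\Rc_p(N,d)\ \lowGac'(0)\qquad\text{for all $g$ satisfying Assumption \ref{ass:g}}.
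$$
Equality of the two derivatives, as in \cite{ST}, would mean $\Rc_p(N,d)=1$.

\begin{Proposition}\label{prop:gap}
For all $N\ge2$, $d\ge1$ and $1<p<\infty$,
$$
2^{(N-1)/p}\ \le\ \Rc_p(N,d)\ \le\ C_p\,2^{N/p}\min(d,2^N)^{(\frac12-\frac1p)^+}.
$$
Moreover, if $p>2$, then $2^{(N-1)/2}\le\sup_d\Rc_p(N,d)\le C_p2^{N/2}$. The constant $\Rc_p(N,d)$ is unchanged if only payoffs $f\in C_c^\infty(\X)$ are considered.
\end{Proposition}

\begin{Remark}
The base $2$ has a simple source. Information that preserves the martingale property cannot give an extreme up-move a conditional probability much above $1/2$, and this loss is repeated at each date. The upper bound shows that no payoff loses more in order of magnitude. For $p>2$ we do not determine the dependence on $d$ between the two regimes.
\end{Remark}

The upper bound uses the symmetry of the increments. It fails for lognormal prices.

\begin{Proposition}\label{prop:BS}
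In the Black--Scholes model, for every $C>0$ there is a payoff $f\in C_c^\infty(\R^2)$ with
$$
\liminf_{r\searrow0}\frac{\upGac(r)-\upGac(0)}r\ >\ C\,\lowGac'(0).
$$
\end{Proposition}

These gaps persist if all bounded Borel strategies are allowed, see Remark \ref{rem:borel}.

\section{Example: the Forward-Start Call}

Consider the Bachelier model with $N=2$, $d=1$, $p=2$, and $f(x)=(x_2-x_1)^+$.

\begin{Proposition}
We have $\Sad(f)<\Sac(f)<\Sw(f)$, with
$$
\Sad(f)^2=\frac14,\qquad
\Sac(f)^2=\frac12-\frac1{2\sqrt\pi}\int_0^1\frac{{\rm d}u}{\sqrt{-\ln u}+\sqrt{-\ln(1-u)}},\qquad
\Sw(f)^2=\frac12-\frac1{6\pi}.
$$
\end{Proposition}

\noindent{\bf Proof.} Here $\nabla f=(-I,I)$ with $I:=\1_{\{Z_2>0\}}$. For $h=u-\frac12$,
$$
\|\nabla(f+h^\otimes)\|_2^2=\tfrac12+\E\big[(2u^2+u'^2-\sqrt{2/\pi}\,u')(X_1)\big].
$$
By Hermite expansion, the minimum over the Gaussian Sobolev space is attained at $u(x)=x/(3\sqrt{2\pi})$. As $C_b^1$ is dense in that space, this gives $\Sw(f)$.

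For an enlargement $\G$, let $\beta:=\E[I|\Gc_1]$. Since $\E_1\beta=\frac12$, the infimum in \eqref{eq:dual} is attained at $h=-\frac12$, and its square is $\frac12-\E[\beta(1-\beta)]$. For $\G=\F$ this is $\frac14$.

The law of $Z_2$ given $\Gc_1$ is centred and has no atom at $0$. It is therefore a mixture of centred laws on two points $\{-a,b\}$; see Pinelis \cite{Pi2} for such decompositions and their optimization. Splitting it in this way decreases $\E[\beta(1-\beta)]$, by concavity. So it suffices to minimize over the mixing laws $w({\rm d}a,{\rm d}b)$ that produce $\gamma$, each of which defines an enlargement. These are exactly the $w$ for which $\kappa:=\sqrt{2\pi}\frac{ab}{a+b}\,w$ has both marginals equal to $te^{-t^2/2}{\rm d}t$ on $(0,\infty)$. Then $\beta=a/(a+b)$ and
$$
\E[\beta(1-\beta)]=\frac1{\sqrt{2\pi}}\int\frac{\kappa({\rm d}a,{\rm d}b)}{a+b}.
$$
The integrand is a convex function of $a+b$, so the antitone coupling is optimal. This gives $\Sac(f)$. For that coupling $\beta$ is not constant, so $\Sac(f)^2>\frac14$. Jensen's inequality gives $\Sac(f)^2\le\frac12-\frac1{2\pi}<\Sw(f)^2$. \ep

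\section{Proofs}

\subsection{Linearization and two constructions of deviations}

Let $u$ be $\mu$-a.e.\ differentiable with $|u(x+v)-u(x)|\le(\ell(x)+C|v|^{p-1})|v|$ for some finite function $\ell\in\Lb^q(\mu)$. Then, uniformly over the joint laws of $(X,V)$,
\begin{equation}\label{eq:taylor}
\E[u(X+V)-u(X)]=\E[\nabla u(X)\cdot V]+o(\|V\|_p).
\end{equation}
Indeed, $\omega_\delta(x):=\sup_{0<|v|\le\delta}|u(x+v)-u(x)-\nabla u(x)\cdot v|/|v|$ tends to $0$ in $\Lb^q(\mu)$ as $\delta\to0$. The error in \eqref{eq:taylor} is at most a constant times
$$
\big(\|\omega_\delta(X)\|_q+\|\ell(X)\1_{\{|V|>\delta\}}\|_q\big)\|V\|_p+\|V\|_p^p,
$$
and we let $\|V\|_p\to0$, then $\delta\to0$. In particular, under Assumption \ref{ass:g},
\begin{equation}\label{eq:lin}
g(\Lc(X+V))=g(\mu)+\E[\nabla f(X)\cdot V]+o(\|V\|_p).
\end{equation}

The next lemma stores one path in the last digits of another. This device is used to approximate causal couplings by bi-causal ones in \cite[Lemma 3.1]{BW}, with martingale versions in \cite{BWZZ} and \cite[Proposition 2.4]{JO}.

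\begin{Lemma}\label{lem:code}
Let $X$ and $X'\in\Lb^p$ be adapted to a filtration $\G$, and let $\eps>0$. On an extension of the space there is $X''$ such that $|X_k''-X_k'|\le k\sqrt d\,\eps$ for all $k$ and $(X,X'')$ is anticausal. If $X'$ is a $\G$-martingale, then $\Lc(X'')\in\M$.
\end{Lemma}

\noindent{\bf Proof.} Fix a Borel injection $\iota:\R^d\to[0,1)^d$ and set $E_0:=0$. Using fresh randomness, round $X'_k+E_{k-1}$ without bias to a vertex $X''_k$ of its cell in the lattice $\eps(\mathbb Z^d+\iota(X_k))$. Set $E_k:=X_k''-X_k'$. Then $E$ has increments bounded by $\sqrt d\,\eps$. It is a martingale in the filtration generated by $\G$ and the rounding variables, and so is $X'$ if it is a $\G$-martingale. Finally, $X_k$ is a Borel function of $X''_k$, so the coupling is anticausal. \ep

For the standard ball, we set $\mathbf L:=\liminf_{r\searrow0}(\lowG(r)-g(\mu))/r$.

\begin{Lemma}\label{lem:dens}
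Let $\phi$ be a bounded function with $\E[\phi(X)]=0$ and $\E[(\phi h^\otimes)(X)]=0$ for all $h\in C_b^1$. Assume that, for some $c>0$, we have $|\E[(\phi u)(X)]|\le c\|\nabla u(X)\|_q$ for all $u\in C_c^\infty(\X)$. Then $c\,\mathbf L\ge\E[(\phi f)(X)]$.
\end{Lemma}

\noindent{\bf Proof.} For small $t$, $\mu_t:=(1+t\phi)\mu$ belongs to $\M$. By the Hahn--Banach theorem there is a vector field $Y$ with $\|Y\|_p\le c$ and $\E[\phi u]=\E[Y\cdot\nabla u]$ for $u\in C_c^\infty$. So $(\mu_t)$ solves the continuity equation with velocity $Y/(1+t\phi)$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, the $\mu_t$ are the marginals of a process moving with this velocity. Hence $\W_p(\mu,\mu_t)\le ct+O(t^2)$. Since $g(\mu_t)=g(\mu)+t\E[\phi f]+o(t)$, the claim follows. \ep

\subsection{The anticausal martingale sensitivity}

\pf{ of Proposition \ref{prop:lower}} By the tower property, the filtration in Definition \ref{def:adm} may always be taken to be the one generated by $(X,T)$.

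\step1 We prove the upper bound. Take $r_n\searrow0$ and laws in $B_{\rm ac}(\mu,r_n)\cap\M$ that realize the upper limit of the difference quotient. Choose anticausal couplings $(X,X+r_nT^n)$ with these laws and with $\|T^n\|_p\le1+1/n$. By anticausality, the second process is a martingale in the joint filtration:
\begin{equation}\label{eq:joint}
\E\big[\Delta X_k+r_n\Delta T_k^n\,\big|\,X_{<k},T^n_{<k}\big]=0 .
\end{equation}
Along a subsequence, $(X,T^n)$ converges in law to some $(X,T)$ with $\|T\|_p\le1$. We have $\E[a(X)\chi(T^n)]\to\E[a(X)\chi(T)]$ for continuous $\chi$ in two cases: $a\in\Lb^1(\mu)$ with $\chi$ bounded, and $a\in\Lb^q(\mu)$ with $\chi$ of linear growth. For bounded continuous $a$ this follows from uniform integrability. It extends by density because the law of $X$ is fixed.

Let $a=a(X_{<k})$ be bounded and Borel, and let $\chi$ be bounded and continuous. Let $\Pi_k$ be the orthogonal projection on $V_k^\perp$, so that $\Pi_k\Delta X_k=0$. By \eqref{eq:joint},
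$$
\E[a\,\chi(T^n_{<k})\Delta X_k]=O(r_n),\qquad
\E[a\,\Delta T_k^n]=0,\qquad
\E[a\,\chi(T^n_{<k})\,\Pi_k\Delta T^n_k]=0 .
$$
In the limit, these relations say that $T$ is admissible. By \eqref{eq:lin}, the upper limit equals $\E[\nabla f(X)\cdot T]\le\Sac(f)$.

\step2 We simplify an admissible $T$ with $\|T\|_p<1$. Write $T_k=M_k+\sum_{j=2}^kb_j$, where $M$ is a martingale. Take a refining sequence of finite partitions generating the Borel sets of $\R^d$. For one of them, let $\zeta_k\in\{1,\dots,m\}$ be the index of the cell containing $T_k$. We make three changes.
\begin{itemize}
\item Replace $\G$ by the filtration of $(X,\zeta)$. In this filtration, replace $M_k$ by $\E[M_N|\Gc_k]$ and $b_k$ by $\E[b_k|\Gc_{k-1}]$, which we write as $b_k(X_{<k},\zeta_{<k})$.
\item Truncate $M_N$, and change the martingale $M$ accordingly.
\item Let $c_k:=\Sigma_k^+b_k$, where $\Sigma_k^+$ is the pseudo-inverse. Multiply $b_k$ and $c_k$ by the indicator of the $\Fc_{k-1}$-measurable event $\{\max_s(|b_k|+|c_k|)(X_{<k},s)\le n\}$.
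\end{itemize}
Each change preserves admissibility and can be made arbitrarily small in $\Lb^p$. We may therefore work on $\X\times\{1,\dots,m\}^N$ with its canonical filtration $\G$ and the law $\P$ of $(X,\zeta)$. On this space $T$ and the $c_k$ are bounded functions, with
$$
b_k=\Sigma_kc_k\quad\P\text{-a.s.},\qquad \E^\P[c_k|\Fc_{k-1}]=0 .
$$

\step3 We cancel the drift $rb_k$ of $X+rT$ by changing the joint law of $X$ and $\zeta$. Let $\Q$ be the product of $\mu$ and the uniform law. Let $\Lambda_k\le m^k$ be the density of $\P$ with respect to $\Q$ on $\Gc_k$, and set
$$
D:=\sum_{k=2}^N\Lambda_{k-1}\,c_k\cdot\big(\psi(\Delta X_k)-\E_{k-1}\psi(\Delta X_k)\big).
$$
Then $|D|\le C$ for some constant $C$. Since $\E^\Q[\Lambda_{k-1}c_k|X]=\E^\P[c_k|\Fc_{k-1}]=0$, we have $\E^\Q[D|X]=0$. Under $\Q$, both $\Delta X_k$ and the terms of $D$ are $\G$-martingale differences. Hence, for bounded $\Gc_{k-1}$-measurable $\chi$,
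\begin{equation}\label{eq:tilt}
\E^\Q[D\chi\,\Delta X_k]=\E^\Q[\chi\Lambda_{k-1}\Sigma_kc_k]=\E^\P[\chi b_k].
\end{equation}
For $r<1/C$, define
$$
\Q^r:=r\big(C-(1-Cr)D\big)\Q\ \ge0,\qquad \P^r:=(1-Cr)\P+\Q^r .
$$
The measure $\Q^r$ has $X$-marginal $Cr\mu$, so $\P^r$ is a probability under which $X$ has law $\mu$. By \eqref{eq:tilt},
$$
\E^{\P^r}\big[\chi\,(\Delta X_k+r\Delta T_k)\big]=r\int\chi\,\Delta T_k\,{\rm d}\Q^r .
$$
As $0\le\Q^r\le\P^r$, the drift of $X+rT$ under $\P^r$ is $re_k$, where $e_k$ is bounded uniformly in $r$ and $\E^{\P^r}|e_k|=O(r)$. Therefore
$$
X^r_k:=X_k+r\Big(T_k-\sum_{j=2}^ke_j\Big)
$$
is a $(\P^r,\G)$-martingale, and under $\P^r$ we have $\|X^r-X\|_p<r$ for small $r$. Lemma \ref{lem:code}, the continuity of $g$ and \eqref{eq:lin} give
$$
\lowGac(r)\ge g(\Lc(X^r))=g(\mu)+r\,\E^\P[\nabla f(X)\cdot T]+o(r).
$$
Taking the supremum over $T$ completes the proof. \ep

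\pf{ of Proposition \ref{prop:complete}} (i) Every $\F$-martingale in $\Lb^p$ is admissible, so $\Sad\le\Sac$. The converse rests on the classical link between martingale representation and immersion, see Br\'emaud \& Yor \cite{BY}. Let $T$ be admissible, let $\chi$ be bounded and $\Gc_j$-measurable, and let $k>j$. Then $\eta:=\E_k\chi-\E_{k-1}\chi$ satisfies the conditions of Definition \ref{def:complete}, so $\eta=0$. Thus $\E[\chi|X]=\E_j\chi$, and by truncation $\E[T_j|X]=\E_jT_j$. By \eqref{eq:adm}, $\E[T|X]$ is an $\F$-martingale. It has the same pairing with $\nabla f(X)$ as $T$, and no larger norm.

(ii) Take $k$ and $\eta\ne0$ as in Definition \ref{def:complete}, with $|\eta|\le1$. Let $\sigma$ be a random sign with $\E[\sigma|X]=\eta$. Revealing $\sigma$ at date $k-1$ defines an enlargement. Fix a unit vector $e$, and put $\vartheta(x):=\lambda\,e\cdot x_{k-1}+\vartheta_0$. The process $T_j:=\1_{\{j\ge k-1\}}\,\sigma\cos(\vartheta(X))\,e$ has zero drift, so it is admissible, and $\|T\|_p\le N^{1/p}$.

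Choose $\xi\in C_c^\infty$ with $\|\xi(X)-\eta\|_q\le\delta$, and let $f:=\lambda^{-1}\xi\sin\vartheta$. Up to a uniform error $O(1/\lambda)$, the only nonzero component of $\nabla f$ is $\partial_{k-1}f=\xi\cos(\vartheta)\,e$. Since $\E_{k-1}\eta=0$,
$$
\Sad(f)\le\delta+O(1/\lambda),\qquad N^{1/p}\,\Sac(f)\ge\E[\xi\eta\cos^2\vartheta]-O(1/\lambda).
$$
For one of the phases $\vartheta_0\in\{0,\pi/2\}$, the last expectation is at least $\frac12(\E\eta^2-\delta)$. Let $\lambda\to\infty$, then $\delta\to0$. \ep

\subsection{The hedged value}

For a centred Gaussian law $\nu$ and $|\rho|\le1$, the Mehler operator is
$$
P_\rho u(x):=\int u\big(\rho x+\sqrt{1-\rho^2}\,y\big)\,\nu({\rm d}y).
$$
It is a $\nu$-symmetric Markov kernel, with $P_\rho P_{\rho'}=P_{\rho\rho'}$ and $\nabla P_\rho=\rho P_\rho\nabla$.

\pf{ of Proposition \ref{prop:upper}} (i) Let $r>0$ and $\|X-X'\|_p\le r$. Applying Lemma \ref{lem:code} to $X+t(X'-X)$ with $t\nearrow1$ shows that $B_{\rm ac}(\mu,r)$ is $\W_p$-dense in $B(\mu,r)$. The map $\mu'\mapsto g(\mu')+\E^{\mu'}[h^\otimes]$ is continuous, so the two suprema agree.

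(ii) The expansion \eqref{eq:taylor} applies to $h^\otimes$, with $\ell(x)=C(1+|x|)$. Together with \eqref{eq:lin}, it gives $\upG(r)\le g(\mu)+r\Sw(f)+o(r)$. As $\lowG\le\upG$, it remains to show that $\mathbf L\ge\Sw(f)$.

By the Hahn--Banach theorem, there is a vector field $Y$ with $\|Y\|_p\le1$, $\E[Y\cdot\nabla f]=\Sw(f)$, and $\E[Y\cdot\nabla h^\otimes]=0$ for all $h\in C_b^1$. Take $\nu=\mu$ and $0<\rho<1$. By Gaussian integration by parts, $\nabla P_\rho$ is bounded on $\Lb^q(\mu)$. Hence there is $\phi\in\Lb^p(\mu)$ such that
$$
\E[\phi u]=\rho^{-1}\E[Y\cdot\nabla P_\rho u]=\E[P_\rho Y\cdot\nabla u]
$$
for all locally Lipschitz $u$ whose gradient has polynomial growth. Since $P_\rho h^\otimes=\rho(P_\rho h)^\otimes$, we obtain $\E\phi=0$ and $\E_{k-1}[\phi Z_k]=0$ for $k\ge2$.

Let $\tilde\phi_n$ be the truncation of $\phi$ at level $n$, and set
$$
\phi_n:=\tilde\phi_n-\E\tilde\phi_n-\sqrt{\pi/2}\,\sum_{k\ge2}\sum_{i\le d}\E_{k-1}[\tilde\phi_nZ_k^i]\,\sgn(Z_k^i).
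$$
These functions are bounded, satisfy the same orthogonality relations as $\phi$, and converge to $\phi$ in $\Lb^p$. The Gaussian Poincar\'e inequality $\|u-\E u\|_q\le C\|\nabla u\|_q$ shows that Lemma \ref{lem:dens} applies to $\phi_n$ with $c=1+C\|\phi_n-\phi\|_p$. Thus $\mathbf L\ge\E[\phi f]=\E[P_\rho Y\cdot\nabla f]$. Let $\rho\nearrow1$. \ep

\begin{Remark}\label{rem:borel}
Discontinuous strategies do not remove the gap. Let $X'$ have a law $\mu'\in\M$, with $\|X-X'\|_p<r$. In Lemma \ref{lem:code}, shift the $k$-th lattice by $\eps u_k$, where $u\in[0,1)^{dN}$. For small $\eps$ this gives laws $\mu^u\in B_{\rm ac}(\mu,r)$, all within $O(\eps)$ of $\mu'$. If $u$ is drawn uniformly, the rounding errors are i.i.d., centred and independent of $X'$. So $\int\mu^u{\rm d}u\in\M$, and for each bounded Borel $h$ some $u$ satisfies $\E^{\mu^u}[h^\otimes]\ge0$. The upper value with such strategies is therefore still at least $\lowG(r')$ for every $r'<r$.
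\end{Remark}

\subsection{Upper bound on the gap in the Bachelier model}

We use two known estimates. First, let $1<s<\infty$ and $J_1u(z):=\big(\int u(y)\otimes y\,\gamma({\rm d}y)\big)z$. For $\nu=\gamma$, and with constants independent of $d$,
\begin{equation}\label{eq:meyer}
\|J_1u\|_s\le C_s\|u\|_s,\qquad
\|P_\rho u\|_s\le C_s\,\rho^2\|u\|_s\quad\text{if }\textstyle\int u\,{\rm d}\gamma=0\text{ and }J_1u=0 .
\end{equation}
For scalar $u$ and $\rho\ge0$ these follow from hypercontractivity, see Nualart \cite[Section 1.4]{Nu}. Negative $\rho$ follows by reflection. Vector-valued $u$ follows from the Marcinkiewicz--Zygmund theorem, by which a bounded operator on $\Lb^s$ extends to Hilbert-valued functions with the same norm.

Second, independent centred vectors $\xi_i$ in a Euclidean space satisfy
\begin{equation}\label{eq:rosenthal}
\E\Big|\sum_i\xi_i\Big|^p\le C_p\sum_i\E|\xi_i|^p+C_p\1_{\{p>2\}}\Big(\sum_i\E|\xi_i|^2\Big)^{p/2}.
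\end{equation}
For $p\le2$ this follows by symmetrization. For $p>2$ it is Rosenthal's inequality, see \cite{Pi1}.

For an $\R^d$-valued function $u$ of $X$ and $k\ge2$, define
$$
H_ku:=\E_{k-1}[u\otimes Z_k]\,Z_k,\qquad Q_ku:=\E_ku-\E_{k-1}u-H_ku .
$$
These are the hedgeable and the unhedgeable parts of the $k$-th martingale increment of $u$. Both operators are symmetric projections, with norm at most $C_s$ on $\Lb^s$ by \eqref{eq:meyer}. Set
$$
\alpha:=(\tfrac12-\tfrac1p)^+,\qquad \Gamma_n:=2^{n/p}\min(d,2^n)^\alpha .
$$
The key lemma says that an unbiased estimate of an unhedgeable increment can be announced in advance without destroying the martingale property.

\begin{Lemma}\label{lem:lift}
Let $1\le j<k\le N$, and let $Y=Q_kY\in\Lb^p(\mu;\R^d)$. On an extension of the space there is a random vector $U$ such that
$$
\E[U|X]=Y,\qquad \E[Z_i\,|\,U,Z_{<i}]=0\ \text{ for all }i>j,\qquad \|U\|_p\le C_p\Gamma_{k-j}\|Y\|_p .
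$$
\end{Lemma}

\noindent{\bf Proof.}

\step1 We treat date $k$. Consider the $\gamma$-symmetric Markov kernel
$$
K:=\tfrac13\,{\rm Id}+\tfrac23\,P_{-1/2}.
$$
Each law $K(z,\cdot)$ has barycentre $\frac13z-\frac23\cdot\frac z2=0$. Write $Y=Y(Z_{<k},Z_k)$ and let the operators act on the last variable. As in the proof of Meyer's multiplier theorem \cite{Nu}, we invert $K$ by a Neumann series:
$$
v:=3\sum_{n\ge0}(-2)^nP_{(-1/2)^n}Y .
$$
By \eqref{eq:meyer} the $n$-th term has norm at most $C_p2^{-n}\|Y\|_p$. Hence
$$
Kv=Y,\qquad \|v\|_p\le C_p\|Y\|_p,\qquad \int v(Z_{<k},z)\,\gamma({\rm d}z)=0 .
$$
Given $X$, draw $\tilde Z$ from $K(Z_k,\cdot)$. The pair $(Z_k,\tilde Z)$ is exchangeable and independent of the other increments. Therefore
\begin{equation}\label{eq:onestep}
\E[v(Z_{<k},\tilde Z)|X]=Y,\qquad \E[Z_i|\tilde Z,Z_{<i}]=0\quad\text{for }i\ge k .
\end{equation}

\step2 We hide the signs of the intermediate increments. For $j<i<k$, let $\sigma_i:=\sgn(Z_i^1)$ and $W_i:=\sigma_iZ_i$. For $i\le j$, let $W_i:=Z_i$. We write $Z_{<k}=\sigma W$. The sign vector $\sigma$ is independent of $W$ and uniform on a set of $m:=2^{k-j-1}$ elements. For each element $s$ of this set, put $v_s:=v(sW,\cdot)$. Let
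$$
A:=\sum_s\int|v_s|^p\,{\rm d}\gamma,\qquad\text{so that}\qquad \E A=m\|v\|_p^p .
$$
Set $t:=(A/d)^{1/p}$ if $p>2$ and $d<m$, and $t:=0$ otherwise. Both $A$ and $t$ are functions of $W$. Split $v_s=v_s'+v_s''$, where $v_s'$ and $v_s''$ are $v_s\1_{\{|v_s|>t\}}$ and $v_s\1_{\{|v_s|\le t\}}$, each centred under $\gamma$.

For the large part, take fresh independent standard Gaussian vectors $\tilde Z_s$ and set
$$
U':=v'_\sigma(\tilde Z)+\sum_{s\ne\sigma}v_s'(\tilde Z_s).
$$
Then $\E[U'|X,\tilde Z]=v'_\sigma(\tilde Z)$. Given $(W,\sigma)$, the law of $U'$ is the convolution of the $m$ laws $\gamma\circ(v_s')^{-1}$, which does not depend on $\sigma$.

For the small part, set $U'':=0$ if $t=0$. Otherwise we use a half-space randomization, as in the privacy mechanisms of Duchi, Jordan \& Wainwright \cite{DJW}. Let
$$
\kappa_s(z,y):=t^{-1}|v_s(z)|\,\1_{\{|v_s(z)|\le t\}}\,\sgn(v_s(z)\cdot y)\in[-1,1].
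$$
Given $(X,\tilde Z)$, draw $\Xi$ with $\gamma$-density
$$
y\longmapsto1+\tfrac12\Big(\kappa_\sigma(\tilde Z,y)-\int\kappa_\sigma(z,y)\,\gamma({\rm d}z)\Big),
$$
and set $U'':=\sqrt{2\pi}\,t\,\Xi$. We have $\int y\,\sgn(e\cdot y)\gamma({\rm d}y)=\sqrt{2/\pi}\,e$ for unit vectors $e$, so $\E[U''|X,\tilde Z]=v''_\sigma(\tilde Z)$. Given $(W,\sigma)$, the vector $\Xi$ has law $\gamma$.

Let $U$ be $2U'$ or $2U''$ according to a fresh fair coin. Then $\E[U|X,\tilde Z]=v(Z_{<k},\tilde Z)$, and $U$ is a function of $(Z_{<k},\tilde Z)$ and independent noise. By \eqref{eq:onestep}, $\E[U|X]=Y$ and $\E[Z_i|U,Z_{<i}]=0$ for $i\ge k$. Moreover, $\sigma$ is independent of $(U,W)$. Since $Z_i=\sigma_iW_i$, the same identity holds for $j<i<k$.

\step3 We estimate the norm. It suffices to show that
$$
\E[|U|^p\,|W]\le C_p\min(d,m)^{\alpha p}A .
$$
If $p\le2$, this is \eqref{eq:rosenthal}. If $p>2$ and $d\ge m$, it follows from \eqref{eq:rosenthal} and $\sum_s\int|v_s|^2{\rm d}\gamma\le m^{1-2/p}A^{2/p}$. If $p>2$, $d<m$ and $A>0$, it follows from \eqref{eq:rosenthal} and the two bounds
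$$
\sum_s\int|v_s'|^2{\rm d}\gamma\le At^{2-p}=d^{1-2/p}A^{2/p},\qquad
\E[|U''|^p\,|W]\le C_p\,t^pd^{p/2}=C_p\,d^{\alpha p}A .
$$
On $\{A=0\}$ we have $U=0$. \ep

\pf{ of Proposition \ref{prop:gap}: upper bounds} By Propositions \ref{prop:lower} and \ref{prop:upper}, we must show that $\Sw(f)\le C_p\Gamma_N\Sac(f)$. Both $\Sw$ and $\Sac$ are $1$-Lipschitz functions of $\nabla f\in\Lb^q(\mu)$. By cut-off and mollification we may assume $f\in C_c^\infty$. This also proves the last assertion of the proposition.

\step1 We subtract the quadratic hedge. Let $h_k:=-\E_{k-1}[fZ_k]$, which is smooth and in $C_b^1$, and let $F:=f+h^\otimes$. Then $\E_{k-1}[FZ_k]=0$ for $k\ge2$. For admissible $T$,
$$
\E[\nabla h^\otimes\cdot T]=\sum_{k\ge2}\E\big[(\nabla h_k\,T_{<k})\cdot Z_k+h_k\cdot\Delta T_k\big]=0 .
$$
So $\E[\nabla F\cdot T]\le\Sac(f)\|T\|_p$, while $\Sw(f)\le\|\nabla F\|_q$.

\step2 We decompose $\nabla F$. Let $D_k:=\sum_{i\ge k}\partial_i$ be the gradient in the increment $z_k$, so that $\partial_j=D_j-D_{j+1}$ with $D_{N+1}=0$. Integrating by parts in $\E_{k-1}[FZ_k]=0$, and differentiating this identity, we obtain
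$$
\E_{k-1}[D_kF]=0,\qquad H_kD_iF=0\quad\text{for }i<k .
$$
Put $a_j:=\E_j[D_jF]$. It follows that $\E_j\partial_jF=a_j$, that $H_{j+1}\partial_jF=-H_{j+1}a_{j+1}$, and that $H_k\partial_jF=0$ for $k>j+1$. Hence $\partial_NF=a_N$ and
\begin{equation}\label{eq:decomp}
\partial_jF=a_j-H_{j+1}a_{j+1}+\sum_{k>j}Q_k\partial_jF,\qquad j<N .
\end{equation}

\step3 We bound each term. Let $\eta\in\Lb^p(\Fc_j)$, and test against the $\F$-martingale $T_i:=\1_{\{i\ge j\}}(\eta-\E_{j-1}\eta)$, omitting the centring if $j=1$. Since $\E_{j-1}a_j=0$ for $j\ge2$, we have $\E[\nabla F\cdot T]=\E[a_j\cdot\eta]$. Thus $\|a_j\|_q\le2N^{1/p}\Sac(f)$.

Next let $\eta\in\Lb^p(\mu;\R^d)$, and apply Lemma \ref{lem:lift} to $Y=Q_k\eta$. Revealing $U$ at date $j$ defines an enlargement. The process $T_i:=\1_{\{i=j\}}U$ is admissible, because $\E_jU=\E_jY=0$ and $V_i=\R^d$. Its pairing with $\nabla F$ is $\E[Q_k\partial_jF\cdot\eta]$. Thus $\|Q_k\partial_jF\|_q\le C_p\Gamma_{k-j}\Sac(f)$.

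Since $\Gamma_n\le2^{-(N-n)/p}\Gamma_N$, summing in \eqref{eq:decomp} gives
$$
\Sw(f)\le C_p\Big(N^{1+1/p}+\sum_{n=1}^{N-1}(N-n)\Gamma_n\Big)\Sac(f)\le C_p\Gamma_N\Sac(f).
$$
\ep

\subsection{Payoffs with a large gap}

\pf{ of Proposition \ref{prop:gap}: lower bounds}

\step1 We reduce to a prediction problem. We claim that, for $\xi\in\Lb^q(\mu;\R^d)$ and $Y=Q_NY\in\Lb^p(\mu;\R^d)$,
\begin{equation}\label{eq:predict}
\E[\xi\cdot Y]\le\Rc_p(N,d)\,\|Y\|_p\ \sup_{\G}\big\|\E[\xi|\Gc_1]\big\|_q,
\end{equation}
where the supremum is over all enlargements. By continuity we may take $\xi\in C_c^\infty$. Let $w$ be a triangular wave with $w'=\pm1$ a.e., and consider the Lipschitz payoff
$$
f_\lambda(x):=\lambda^{-1}\sum_{i\le d}w(\lambda x_1^i)\,\xi^i(x).
$$
Then $\nabla f_\lambda=(O_\lambda\xi,0,\dots,0)+O(1/\lambda)$ a.e., where $O_\lambda$ is a diagonal matrix of signs depending only on $x_1$. So $\Sac(f_\lambda)$ is at most the supremum in \eqref{eq:predict} plus $O(1/\lambda)$.

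On the other hand, $\partial_1h^\otimes$ is affine in $Z_N$ given $\Fc_{N-1}$, hence orthogonal to $O_\lambda Y$. So $\Sw(f_\lambda)\|Y\|_p\ge\E[\xi\cdot Y]-O(1/\lambda)$. Letting $\lambda\to\infty$ proves \eqref{eq:predict}.

We bound the supremum by superhedging. Suppose that events $B_k\in\sigma(Z_k)$ satisfy
\begin{equation}\label{eq:super}
\1_{B_k}\le\theta+\ell_k\cdot Z_k+\omega_k,\qquad k=2,\dots,N,
\end{equation}
with $\theta\in(0,1]$, constant vectors $\ell_k$ and $\omega_k=\omega_k(Z_k)\ge0$. Conditioning backwards in any enlargement gives
\begin{equation}\label{eq:product}
\P\Big(\bigcap_{k\ge2}B_k\,\Big|\,\Gc_1\Big)\le\theta^{N-1}+\E\Big[\sum_{k\ge2}\1_{B_2\cap\dots\cap B_{k-1}}\,\omega_k\,\Big|\,\Gc_1\Big].
\end{equation}

\step2 We prove that $\Rc_p(N,d)\ge2^{(N-1)/p}$. Fix $\delta>0$. For $a\to\infty$, set
$$
a_k:=a^{N+1-k},\qquad B_k:=\{Z_k^1>a_k\},\qquad B:=\bigcap_{k\ge2}B_k,\qquad \eps:=\P(B).
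$$
Then \eqref{eq:super} holds with
$$
\theta=\frac{1+\delta}{2+\delta},\qquad \ell_k=\frac{e_1}{(2+\delta)a_k},\qquad \omega_k=\big(Z^1_k+(1+\delta)a_k\big)^- .
$$
We have $\E\omega_k\le e^{-(1+\delta)^2a_k^2/2}$, whereas $\P(B_k\cap\dots\cap B_N)=e^{-(1+o(1))a_k^2/2}$. So the last term of \eqref{eq:product} has expectation $o(\eps)$, independently of $\G$. The variable $\beta:=\P(B|\Gc_1)$ lies in $[0,1]$ and has mean $\eps$. Therefore
$$
\|\beta\|_q\le\|\beta\wedge\theta^{N-1}\|_q+\|(\beta-\theta^{N-1})^+\|_q\le\big(\theta^{(N-1)/p}+o(1)\big)\eps^{1/q}.
$$
Take $\xi:=\1_Be_1$ and $Y:=Q_N\xi$. With $\varphi$ the standard normal density,
$$
\xi-Y=\1_{B_2\cap\dots\cap B_{N-1}}\big(\P(B_N)+\varphi(a)Z_N^1\big)e_1 .
$$
This has $\Lb^p$ norm $o(\eps^{1/p})$, because $\varphi(a)\sim a\P(B_N)$ and $p>1$. Hence $\E[\xi\cdot Y]\sim\eps$ and $\|Y\|_p\sim\eps^{1/p}$. Now \eqref{eq:predict} gives $\Rc_p(N,d)\ge\theta^{-(N-1)/p}$. Let $\delta\to0$.

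\step3 We treat many assets, for $p>2$. Fix $\delta\in(0,\frac12)$. Let $u_k$ be the vector of the first $d_0$ coordinates of $Z_k$, divided by $\sqrt{d_0}$. Choose $d_0$ so large that
$$
\sum_{k\ge2}\Big(\E(|u_k|-1)^++\P(|u_k|<1-\delta/2)\Big)\le\delta .
$$
Partition $\{|u|\ge1-\delta/2\}$ into finitely many cells $C$ with $\P(u_k\in C)\le\tau$, each contained in a half-space $\{u\cdot e\ge1-\delta\}$ with $|e|=1$. For such a cell,
$$
\1_C(u)\le\frac{1+u\cdot e}{2-\delta}+(|u|-1)^+ .
$$
So \eqref{eq:super} holds with $\theta=1/(2-\delta)$ and $\omega_k=(|u_k|-1)^+$, and $\omega_k$ is the same for all cells.

Let $d\ge d_0$ be at least the number of products $C_2\times\dots\times C_N$ of cells. Let the coordinates of $\xi$ be the indicators of these products at $(u_2,\dots,u_N)$, completed by zeros. Then $|\xi|\le1$ and $\E|\xi|^2\ge1-\delta$. The coordinates of $\E[\xi|\Gc_1]$ are nonnegative and sum to at most $1$. By \eqref{eq:product}, each is at most $\theta^{N-1}+\E[\sum_k\omega_k|\Gc_1]$. As $q<2$,
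$$
\big\|\E[\xi|\Gc_1]\big\|_q^2\le\big\|\E[\xi|\Gc_1]\big\|_2^2\le\theta^{N-1}+\delta .
$$
Let $Y:=Q_N\xi$. Given $\Fc_{N-1}$, the vector $\xi-Y$ is Gaussian, with second moment at most
$$
\sum_C\Big(\P(u_N\in C)^2+\big|\E[Z_N\1_C(u_N)]\big|^2\Big)\le\tau(1+d_0).
$$
Moments of Gaussian vectors are comparable independently of the dimension. So $\|\xi-Y\|_p\le\delta$ if $\tau$ was chosen small enough. By \eqref{eq:predict},
$$
\Rc_p(N,d)\ge\frac{1-2\delta}{(1+\delta)\sqrt{(2-\delta)^{1-N}+\delta}} .
$$
The right-hand side tends to $2^{(N-1)/2}$ as $\delta\to0$. \ep

\pf{ of Proposition \ref{prop:BS}} Fix a nonzero $\chi\in C_c^\infty(0,\infty)$ with values in $[0,1]$. Fix also $\eta_0,\eta_1\in C_c^\infty(0,1)$ with $\E[L^i\eta_j(L)]=\1_{\{i=j\}}$ for $i,j\in\{0,1\}$. For large $a$, let $\eps:=\P(L>a)$, and take $\xi\in C_c^\infty(a,\infty)$ with values in $[0,1]$ and $\E[\xi(L)^2]\ge\eps/2$. Set
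$$
\eta:=\xi-\E[\xi(L)]\,\eta_0-\E[L\xi(L)]\,\eta_1,
$$
so that $\E[\eta(L)]=\E[L\eta(L)]=0$. Since $L$ has all moments, H\"older's inequality gives $\|\eta(L)\|_p\le2\eps^{1/p}$ for large $a$. Define, with value zero outside $(0,\infty)^2$,
$$
f(x):=\lambda^{-1}\sin(\lambda x_1)\chi(x_1)\xi(x_2/x_1),\qquad
Y(x):=\cos(\lambda x_1)\chi(x_1)\eta(x_2/x_1).
$$

In any enlargement $\E[L|\Gc_1]=1$, so Markov's inequality gives $\E[\xi(L)|\Gc_1]\le1/a$. This conditional expectation has mean at most $\eps$. By Proposition \ref{prop:lower},
$$
\lowGac'(0)\le a^{-1/p}\eps^{1/q}+O(1/\lambda).
$$

Let $\varrho$ be the density of $\mu$, which is smooth and positive on $(0,\infty)^2$. The function $\phi:=-\partial_1(\varrho Y)/\varrho$ is bounded, and $\E[\phi u]=\E[Y\partial_1u]$ for all $u\in C^1$. In particular $\E\phi=0$ and
$$
\E[\phi h^\otimes]=\E\big[Y\big(h'(X_1)X_1(L-1)-h(X_1)\big)\big]=0 .
$$
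So Lemma \ref{lem:dens} applies with $c=2\eps^{1/p}$. As $\lambda\to\infty$, $\E[\phi f]$ tends to $\frac12\E[\chi(X_1)^2]\,\E[\xi(L)^2]$. Hence
$$
\liminf_{\lambda\to\infty}\mathbf L\ge\tfrac18\,\E[\chi(X_1)^2]\,\eps^{1/q}.
$$
Since $\upGac=\upG\ge\lowG$, it suffices to take $a$ large, and then $\lambda$ large. \ep

\end{document}
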